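# A Sharp Complexity Threshold for Signal Classification in Multi-Sequence Integrative Analysis Under Hidden Markov Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Signal classification assigns each of $m$ features, observed in several studies, to a class while controlling misclassification rates. For a fixed four-state hidden Markov model with consistently estimated parameters, data-driven procedures are known to match the oracle asymptotically. We determine how complex the unknown dependence can be before this becomes impossible. The classes are generated by an arbitrary finite hidden chain with at most $N$ positive transition probabilities, at most $s$ expected signals, and mixing time at most $t$. Suppose that the z-scores are conditionally independent and normal with unit variance, and that each study has an unknown non-null mean in a compact set excluding zero. Suppose also that $s\ge m^\nu$ for some $\nu>0$ and $\log^2m\le t=o(s)$. Then an asymptotically valid procedure can come within $o(s)$ correct classifications of the oracle, uniformly over these models, if and only if
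$$N=o(s/\log^2m).$$
The result holds for total and set-specific error control at any levels, and the chain need not be identifiable. Sufficiency follows from a finite-sample bound that covers more general observation densities. The procedure attaining the threshold is not computationally efficient.

**Keywords:** Hidden Markov model; Integrative analysis; Local index of significance; Minimax lower bound; Sparse signals.

## 1 Introduction

When the same genomic features are tested in several studies, one often wants to know in which studies each feature is active. Two studies give four classes: null in both, active only in the first, active only in the second, and active in both. Xiang, Zhao and Cai (2019) formulated this task as maximizing the expected number of correct classifications under total or set-specific constraints on the marginal false discovery rate (mFDR).

Neighboring features tend to have related classes. Building on Sun and Cai (2009), Li, Xiang, Chen and Qiu (2024) modeled the classes by a four-state Markov chain with positive transition probabilities. Their Theorems 3 and 4 state that plug-in procedures are asymptotically valid and optimal when the model is fixed and consistently estimated. They left more general dependence open, noting that consistent estimation may then be unavailable. A fixed chain also produces a fixed proportion of signals, whereas signals in association studies are often rare.

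Several extensions are available. Abraham, Castillo and Gassiat (2022) treated two-state hidden Markov models (HMMs) with nonparametric densities, and Lyu, Zhang and Cao (2024) treated four-state models for replicability analysis. Marandon et al. (2022) obtained remainder terms for plug-in classification in independent mixtures. In all three, the number of hidden states is fixed. Zhao and Sun (2023) obtained valid binary testing with an HMM used only as a working model.

Large hidden state spaces are better understood for other tasks. Sharan et al. (2018) and Han, Jiang and Wu (2024) studied prediction of the next observation without identifiability, and Sharan et al. (2017) gave lower bounds for learning the transition matrix. Those results do not settle classification, which depends on the data on both sides of a feature and requires errors that are small relative to the number of signals.

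This paper makes three contributions.

1. Under the conditions on the observation densities in Section 3.2, we give a procedure with finite-sample bounds on its error rates and its loss of power. The bounds are uniform over hidden chains and are relative to the signal bound $s$. The chain has only to satisfy $N\log m\,\log(eNm/s)=o(s)$ and have mixing time $o(s)$.

2. For linearly independent, overlapping densities and $s\ge m^\nu$, we show that every procedure loses a fixed fraction of the oracle's power on some rapidly mixing chain with $cs/\log^2m$ transitions. This holds for every $c>0$, even if the densities are known and the error constraints are ignored.

3. For normal z-scores with unknown means, the two results give the necessary and sufficient condition in the abstract, with no logarithmic gap.

One logarithm in the threshold is the cost of describing a transition. The other arises because the oracle can be sensitive to the loss of a fraction of order $1/\log m$ of its information.

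Several of our tools have precedents. Recovering a posterior from a leave-one-out predictive law underlies the universal denoiser of Weissman et al. (2005). Han et al. (2024) bound prediction error by a coding redundancy plus the entropy of a hidden state. Ordentlich (2020) stabilizes denoisers by slightly randomizing their input. Differentiating information with respect to an erasure rate is the area-theorem argument of coding theory (Méasson, Montanari and Urbanke, 2008). Our lower bound uses random trellis codes, analyzed through diverging and remerging paths as in Viterbi (1967).

Section 2 formulates the problem. Section 3 presents the procedure and both bounds, and Section 4 applies them to normal z-scores. Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Problem Formulation

### 2.1 Some definitions

Feature $j\in\{1,\dots,m\}$ has an observation $X_j$ and a class $\theta_j\in\{0,\dots,K\}$, where $K$ is fixed and $m\ge3$. Class 0 is the null class, and the other features are *signals*. With $J$ studies, $K=2^J-1$.

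Let $S_1,\dots,S_m$ be a time-homogeneous Markov chain on a finite set, with any initial law. Each state carries a class label, and $\theta_j$ is the label of $S_j$. Given the chain, the $X_j$ are independent with densities $f_{\theta_j}$. We write $f=(f_0,\dots,f_K)$.

The *size* of the chain is its number of positive transition probabilities, which is at least its number of states. Its *mixing time* is the least $r\ge1$ for which any two rows of the $r$-step transition matrix are within total variation distance $1/2$. For $s\le m$, let $\mathcal H(N,s,t)$ be the set of labeled chains with size at most $N$, mixing time at most $t$, and
$$E\,\#\{j:\theta_j\ne0\}\le s.$$

We write $e_k$ for the unit vector of class $k$, $\|\cdot\|$ for the Euclidean norm, and $X_{-j}$ for the data without $X_j$. For a probability vector $\pi$ and densities $g=(g_0,\dots,g_K)$, put
$$\pi\cdot g=\sum_k\pi_kg_k,\qquad B_g(\pi,x)=\Big(\frac{\pi_kg_k(x)}{(\pi\cdot g)(x)}\Big)_{k=0}^K,$$
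with $B_g=e_0$ when the denominator vanishes.

**Remark 1.** With two studies, the chain of Li et al. (2024) has size 16. A Markov chain of order $r$ on the four classes has size at most $4^{r+1}$. A semi-Markov model with arbitrary run-length distributions on $\{1,\dots,d\}$ has size at most $16d$.

### 2.2 Signal classification in a hidden Markov model

Partition $\{1,\dots,K\}$ into groups $G$ with levels $\alpha_G\in(0,1)$, and let $\bar\alpha=\max_G\alpha_G$. A single group gives total error control, and singletons give set-specific control. For a rule $\delta\in\{0,\dots,K\}^m$, define
$$R_G=\#\{j:\delta_j\in G\},\qquad V_G=\#\{j:\delta_j\in G,\ \delta_j\ne\theta_j\},$$
$$\mathrm{mFDR}_G=\frac{EV_G}{ER_G},\qquad \mathrm{FDR}_G=E\frac{V_G}{R_G\vee1},\qquad \mathrm{ETP}(\delta)=E\,\#\{j:\delta_j=\theta_j\ne0\}.$$
The oracle value $\mathrm{ETP}^*$ is the supremum of $\mathrm{ETP}(\delta)$ subject to $EV_G\le\alpha_GER_G$ for all $G$. The supremum is over rules that may be randomized and may use the true model. It is therefore at least the power of the corresponding oracle procedure of Li et al. (2024).

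## 3 Proposed Statistical Methodology

### 3.1 Oracle procedures

For a deterministic set $\Gamma$ of positions, let
$$p^\Gamma_j=P(\theta_j=\cdot\mid X,S_\Gamma).$$
When $\Gamma$ is empty, $1-p^\Gamma_{jk}$ is the generalized local index of significance. Given multipliers $\lambda_G\ge0$, write $\alpha_k$ and $\lambda_k$ for the values attached to the group containing $k$. For $\tau>0$, define
$$\varphi_\lambda(q)=\max\Big[0,\ \max_{k\ge1}\{q_k-\tau-\lambda_k(1-\alpha_k-q_k)\}\Big].$$
The following form of the usual Lagrangian bound is all that we need about the oracle.

**Proposition 1.** *For every chain in $\mathcal H(N,s,t)$ and all $\Gamma$, $\lambda$ and $\tau$,*
$$\mathrm{ETP}^*\le E\sum_j\varphi_\lambda(p_j^\Gamma)+\frac{\tau s}{1-\bar\alpha}.$$

### 3.2 Data-driven procedures

The procedure takes as inputs $N$, $s$, a number $\rho\in(0,1)$, and a finite dictionary $\mathcal D$ of candidate tuples of densities. For each $j$ it also uses a nonempty subset $\mathcal D_j\subset\mathcal D$, which may depend on $X_{-j}$. Put
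$$\ell=\log(eNm/s),\qquad \varepsilon=\rho^{1/2}/\ell,\qquad \tau=\rho^{1/(120K)}.$$

Let $\mathcal C$ be the set of labeled chains of size at most $N$, with states numbered consecutively from 1, whose initial law and rows are proportional to vectors with entries in $\{0,1,\dots,m^2\}$. Let $Q$ be the uniform mixture of the laws of $X$ over $\mathcal C\times\mathcal D$.

**Data-driven algorithm.** Ties are broken by a fixed measurable rule.

*Step 1.* Let $x$ be uniform on $(0,\varepsilon)$. Given $x$, let $A$ contain each position independently with probability $1-x$. Let $q_j^A$ be the conditional density under $Q$ of $X_j$ given $X_{A\setminus\{j\}}$, and let $q_j$ be its average over $A$.

*Step 2.* Choose $(\hat\pi_j,\hat g_j)$ to minimize $\|\pi\cdot g-q_j\|_1$ over probability vectors $\pi$ and $g\in\mathcal D_j$. Set $\hat p_j=B_{\hat g_j}(\hat\pi_j,X_j)$.

*Step 3.* Over probability vectors $z_1,\dots,z_m$, find an optimal vertex of the linear program
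$$\max\sum_j\sum_{k\ge1}z_{jk}(\hat p_{jk}-\tau)\quad\text{subject to}\quad\sum_j\sum_{k\in G}z_{jk}(1-\alpha_G-\hat p_{jk})\le\tau s\ \text{ for all }G.$$

*Step 4.* Set $\hat\delta_j=k$ if $z_j=e_k$, and $\hat\delta_j=0$ if $z_j$ is fractional. If a group receives fewer than $s\sqrt\tau$ features, move them to class 0.

The assumptions involve a fixed constant $\kappa\in(0,1)$.

**Assumption 1 (overlap).** We have $\int\min_kf_k\ge\kappa$. If $s<m$, then in addition every $g\in\mathcal D$ has $g_0=f_0$, and the integrals $\int f_0^2/f_k$, $\int f_k^2/f_0$ and $\int g_k^2/f_0$ are at most $1/\kappa$ for all $k$.

**Assumption 2 (dictionary).**

(a) $\log|\mathcal D|+\min_{g\in\mathcal D}E\sum_j\mathrm{KL}(f_{\theta_j}\|g_{\theta_j})\le\rho s/\ell$.

(b) For $g,g'\in\mathcal D_j$ and probability vectors $\pi,\pi'$,
$$\kappa\sum_k\|\pi_kg_k-\pi'_kg'_k\|_1\le\|\pi\cdot g-\pi'\cdot g'\|_1.$$

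(c) There exist $g^{(j)}\in\mathcal D_j$, measurable with respect to $X_{-j}$, such that $E\sum_j\|g^{(j)}_{\theta_j}-f_{\theta_j}\|_1\le\rho s$.

**Assumption 3 (complexity).** The chain lies in $\mathcal H(N,s,t)$, with $N\ell\log m\le\rho s$ and $t\le\rho s$.

In the next two results, $C$ and $\rho_0>0$ depend only on $K$, $\kappa$ and $\bar\alpha$.

**Proposition 2.** *Under Assumptions 1–3, if $|\Gamma|\le\rho^{-1/4}$, then*
$$E\sum_j\|\hat p_j-p_j^\Gamma\|^2\le Cs\rho^{1/24}.$$

**Theorem 1.** *Under Assumptions 1–3 with $\rho\le\rho_0$, we have*

*(i) $\mathrm{FDR}_G(\hat\delta)\le\alpha_G+C\sqrt\tau$ and $EV_G\le\alpha_GER_G+Cs\sqrt\tau$ for every group $G$; and*

*(ii) $\mathrm{ETP}(\hat\delta)\ge\mathrm{ETP}^*-Cs\sqrt\tau$.*

If $\rho\to0$, it follows that $\mathrm{mFDR}_G\le\alpha_G+o(1)$ whenever $ER_G$ is of order $s$. Likewise $\mathrm{ETP}(\hat\delta)/\mathrm{ETP}^*\ge1-o(1)$ whenever $\mathrm{ETP}^*$ is of order $s$. Li et al. (2024) require that the oracle attain the nominal levels and, for set-specific control, that $\alpha_k+\alpha_{k'}\le1$. Neither condition is needed here.

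**Remark 2.** Consider a fixed stationary model of Li et al. (2024) with overlapping densities, and take $N=16$ and $s=m$. Suppose that $\log|\mathcal D|=o(m)$, that the tuples in $\mathcal D$ are uniformly linearly independent, and that $\mathcal D$ approximates $f$ with Kullback–Leibler error $o(1)$. Apply any $L^1$-consistent estimator of $f$ to the half of the sequence not containing $j$, and let $\mathcal D_j$ consist of the nearest member of $\mathcal D$. Then the assumptions hold for $\rho\to0$ sufficiently slowly. In Section 4, no preliminary estimator is needed.

### 3.3 A limit for all data-driven procedures

The next theorem concerns arbitrary rules, valid or not.

**Theorem 2.** *Let $K\ge2$. Fix $f$ such that $f_0,f_1,f_2$ are linearly independent and*
$$\beta=\tfrac12\int\max(f_1,f_2)<1.$$
*Fix the groups, their levels, and $c,\nu,\eta>0$. There exist $c'>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $m^\nu\le s\le m$, and let $\delta$ be any rule, possibly randomized and possibly using $f$. Then some stationary, irreducible and aperiodic chain in $\mathcal H(cs/\log^2m,\ s,\ \log^2m)$ satisfies*
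$$\mathrm{ETP}^*\ge c's\qquad\text{and}\qquad\mathrm{ETP}(\delta)\le(\beta+\eta)\,\mathrm{ETP}^*.$$

The number $\beta$ is the best accuracy for distinguishing two equally likely classes 1 and 2 from one observation. In the chain given by the proof, the oracle classifies almost all signals correctly, while the rule essentially cannot exceed this single-observation accuracy.

## 4 Application to Normal z-Scores

Fix $J\ge2$ and identify the classes with vectors $(\theta_{1j},\dots,\theta_{Jj})\in\{0,1\}^J$. Given the classes, let
$$X_{ij}\sim \mathcal N(\mu_i\theta_{ij},1)\quad\text{independently}.$$
The unknown means $\mu_i$ lie in a known compact set $\mathcal M\subset\mathbb R\setminus\{0\}$.

**Theorem 3.** *Fix the groups, their levels and $\nu>0$. Let $N_m\ge1$, $m^\nu\le s_m\le m$ and $\log^2m\le t_m=o(s_m)$. The following statements are equivalent.*

*(i) $N_m=o(s_m/\log^2m)$.*

*(ii) There are rules such that, uniformly over $\mu\in\mathcal M^J$ and $\mathcal H(N_m,s_m,t_m)$, and for all $G$,*
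$$\mathrm{FDR}_G\le\alpha_G+o(1),\qquad EV_G\le\alpha_GER_G+o(s_m),\qquad\mathrm{ETP}\ge\mathrm{ETP}^*-o(s_m).$$

*(iii) There are rules satisfying the last inequality in (ii) uniformly over the same models.*

For two studies, this covers Markov dependence of any order $r$ with $4^r=o(s/\log^2m)$, and arbitrary run-length laws with support bounded by $o(s/\log^2m)$, provided the mixing time is $o(s)$. Necessity refers to the whole class $\mathcal H$ and is not claimed for these subclasses.

## 5 Discussion

Oracle signal classification does not require consistent estimation of the dependence parameters. In the setting of Theorem 3, it requires exactly that the number of signals per transition grow faster than $\log^2m$.

The procedure establishes what is statistically possible. It mixes over $\exp\{O(N\log m)\}$ chains and uses the bounds $N$ and $s$, and we make no claim that the EM plug-in procedure reaches the same threshold. The exponent of $\rho$ in Theorem 1 is very small and has not been optimized. Conditional independence of the observations is assumed throughout. Theorem 1 allows $s=m^{o(1)}$, but we have not determined the exact threshold in that range.

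## Supplementary Materials

We use $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information. In S.1–S.3, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $K,\kappa,\bar\alpha$. Auxiliary notation is local to each proof.

### S.1 Proof of Proposition 1

A feasible rule satisfies $(1-\bar\alpha)\sum_GER_G\le\mathrm{ETP}(\delta)\le s$. Conditioning on $(X,S_\Gamma)$ and on the rule's randomization gives
$$\mathrm{ETP}(\delta)-\tau\sum_GER_G-\sum_G\lambda_G(EV_G-\alpha_GER_G)\le E\sum_j\varphi_\lambda(p_j^\Gamma).$$
Each $EV_G-\alpha_GER_G$ is nonpositive, and the result follows. ∎

### S.2 Proof of Proposition 2

Assumption 3 gives $N\le m$, $\ell\lesssim\log m$ and $\ell^2\lesssim\rho s$. Put $L=\lceil\ell^2\rho^{-3/4}\rceil$, so that $L\lesssim s$.

If $s<m$, call the signals *active*. If $s=m$, call all features active. Mark the $L$th, $2L$th, … active features. Let $W$ consist of the marked positions, the hidden states at those positions, and $S_\Gamma$.

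If position $j$ is marked with probability $x_j$, it contributes entropy at most $x_j\log(eN/x_j)$. Since $\sum_jx_j\le s/L$, concavity gives
$$H(W)\le\frac sL(\ell+\log L)+|\Gamma|\log N\lesssim\varepsilon s\rho^{1/8}.\tag{1}$$
For the last step, use $\varepsilon L\ge\ell\rho^{-1/4}$, $\log L\lesssim\ell+\log(1/\rho)$ and $\log N\le\rho s/\ell$.

Cut the sequence after each marked position. The event $\{W=w\}$ fixes the states at the cuts and otherwise imposes a separate condition on each piece. By the Markov property, the pieces are independent given $W$. Each contains at most $L$ active features, and the expected number of pieces is at most $s/L+1\lesssim s/L$.

Take $(x,A)$ as in the algorithm, independent of everything else, and define
$$\pi_j=P(\theta_j=\cdot\mid W,X_{-j}),\qquad\pi_j^A=P(\theta_j=\cdot\mid W,A,X_{A\setminus\{j\}}).$$
The corresponding posteriors after $X_j$ is also observed are $P_j=B_f(\pi_j,X_j)$ and $P_j^A=B_f(\pi_j^A,X_j)$.

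**Step 1: deleting observations has little effect given $W$.** Let $h=f_0$ if $s<m$, and let $h$ be proportional to $\min_kf_k$ if $s=m$. In both cases $\int h^2/f_k\le1/\kappa$. Form $\tilde X$ by replacing the observations outside $A$ with independent draws from $h$.

Given $x$ and the hidden path, the $\tilde X_j$ are independent with densities $(1-x)f_{\theta_j}+xh$. An inactive coordinate keeps its law, and an active coordinate has chi-square divergence at most $\varepsilon^2/\kappa$ from its original law. By Pinsker's inequality, the laws of $X$ and $\tilde X$ on one piece are within total variation distance $\varepsilon\sqrt{L/\kappa}$.

Regard $P_j$ as a function of $W$ and the observations in its piece. Where the likelihood vanishes, use the law of $\theta_j$ given $W$. These vectors are marginals of a law on paths with at most $L$ active features in the piece. Hence the loss $\sum_j\|e_{\theta_j}-P_j\|^2$ on that piece is at most $4L$ for every input. Evaluating these functions at $\tilde X$ instead of $X$ therefore increases the total expected loss by $\lesssim s\varepsilon\sqrt L$.

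The posterior $P_j^A$ has no larger risk than any function of $(W,\tilde X)$. By orthogonality of conditional expectations,
$$E\sum_j\|P_j^A-P_j\|^2\lesssim s\varepsilon\sqrt L\lesssim s\rho^{1/8}.$$

Let $\mathcal O$ be the set on which $\min_kf_k\ge\kappa\sum_kf_k/(2K+2)>0$. Then $\int_{\mathcal O}\min_kf_k\ge\kappa/2$, so $X_j\in\mathcal O$ with probability at least $\kappa/2$ given $(W,A,X_{-j})$. On $\mathcal O$ all likelihood ratios are bounded, so the inverse of $\pi\mapsto B_f(\pi,X_j)$ is Lipschitz with a constant depending only on $K$ and $\kappa$. Consequently
$$E\sum_j\|\pi_j^A-\pi_j\|_1^2\lesssim s\rho^{1/8}.\tag{2}$$

**Step 2: the mixture predicts accurately.** Counting labels, transitions and weights gives $\log|\mathcal C|\lesssim N\log m$. Round each initial and transition probability of the true chain up to a multiple of $m^{-2}$, and renormalize. The resulting chain is in $\mathcal C$, and each path probability decreases by a factor of at most $(1+N/m^2)^m\le e$. With Assumption 2(a), this yields
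$$\mathrm{KL}(P_X\|Q)\lesssim\rho s/\ell=\varepsilon s\rho^{1/2}.\tag{3}$$

For a fixed set $A$, let $\Psi(A)=E\,\mathrm{KL}(P_{X_A\mid W}\|Q_{X_A})$. Then
$$0\le\Psi(A)\le H(W)+\mathrm{KL}(P_X\|Q).$$
Write $E_x$ for expectation given the deletion rate $x$. Differentiating the polynomial $E_x\Psi(A)$ and applying the chain rule gives
$$-\frac d{dx}E_x\Psi(A)=\sum_jE_x\{\Psi(A\cup\{j\})-\Psi(A\setminus\{j\})\}=\sum_jE_x\mathrm{KL}(\pi_j^A\cdot f\,\|\,q_j^A).$$
Average over $x\in(0,\varepsilon)$ and use Pinsker's inequality, (1) and (3). This gives
$$E\sum_j\|\pi_j^A\cdot f-q_j^A\|_1^2\lesssim s\rho^{1/8}.$$
By (2) and convexity,
$$E\sum_j\|\pi_j\cdot f-q_j\|_1^2\lesssim s\rho^{1/8}.\tag{4}$$

**Step 3: from predictions to posteriors.** Define
$$d_j=\sum_k\pi_{jk}\|g_k^{(j)}-f_k\|_1,\qquad\Delta_j=\sum_k\|\pi_{jk}f_k-\hat\pi_{jk}\hat g_{jk}\|_1.$$
We have $d_j\le2$, and $E\sum_jd_j\le\rho s$ by Assumption 2(c). Assumption 2(b) and the minimizing property of $(\hat\pi_j,\hat g_j)$ give
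$$\Delta_j\le d_j+\frac2\kappa\|\pi_j\cdot g^{(j)}-q_j\|_1\lesssim d_j+\|\pi_j\cdot f-q_j\|_1.$$
Thus $E\sum_j\Delta_j^2\lesssim s\rho^{1/8}$ by (4).

Put $r_j=E(\|\hat p_j-P_j\|^2\mid W,X_{-j})$, and let $y_j$ be the probability that $j$ is active under the same conditioning. Any two joint densities $u,v$ of a class and an observation satisfy
$$u(x)|u(k\mid x)-v(k\mid x)|\le|u(k,x)-v(k,x)|+v(k\mid x)|u(x)-v(x)|.$$
Summing over $k$ and integrating shows that $r_j\le2\Delta_j$.

We also have $r_j\lesssim y_j^2+\Delta_j^2$. This is trivial when $s=m$. When $s<m$, put $\hat y_j=1-\hat\pi_{j0}\le y_j+\Delta_j$, and let $b(x)$ be the non-null mass of $B_{\hat g_j}(\hat\pi_j,x)$. If $\hat y_j\le1/2$, then $b\le2\sum_{k\ge1}\hat\pi_{jk}\hat g_{jk}/f_0$, so Assumption 1 gives
$$\int b^2f_0\lesssim\hat y_j^2.$$
This bound is trivial if $\hat y_j>1/2$. By Cauchy–Schwarz, $\int b^2f_k\le\int bf_k\lesssim\hat y_j$ for $k\ge1$. Therefore $\int b^2\,(\pi_j\cdot f)\lesssim\hat y_j^2+y_j\hat y_j$. The same argument bounds the mean squared non-null mass of $P_j$ by a multiple of $y_j^2$, which proves the claim.

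The two bounds on $r_j$ give
$$r_j\lesssim\Delta_j^2+\min(\Delta_j,y_j^2)\le\Delta_j^2+(\Delta_jy_j)^{2/3}.$$
Since $E\sum_jy_j\le s$, Hölder's inequality yields $E\sum_jr_j\lesssim s\rho^{1/24}$. Finally, $\hat p_j$ is a function of $X$ and $p_j^\Gamma=E(P_j\mid X,S_\Gamma)$, so Jensen's inequality completes the proof. ∎

### S.3 Proof of Theorem 1

Put $\zeta=\tau^{5/2}=\rho^{1/(48K)}$. Divide the positions into $n=\lfloor\rho^{-1/4}\rfloor$ consecutive blocks whose lengths differ by at most one. For small $\rho_0$, the lengths lie between $t$ and $2m/n$, and $\tau\le1-\bar\alpha$. Let $\Gamma$ be the set of right endpoints, and write $p_j=p_j^\Gamma$. Proposition 2 and the signal bound give
$$E\sum_j\|\hat p_j-p_j\|^2\lesssim s\zeta^2,\qquad E\sum_j\|p_j-e_0\|^2\le2s.\tag{5}$$

**Validity.** Let $\bar z=\sum_j\sum_{k\ge1}z_{jk}$. Summing the constraints of the program gives
$$(1-\bar\alpha)\bar z\le K\tau s+\Big(\bar z\sum_j\|\hat p_j-e_0\|^2\Big)^{1/2}.$$
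Hence $E\bar z\lesssim s$ by (5). By Cauchy–Schwarz, $\mathcal E=\sum_{j:\hat\delta_j\ne0}\|\hat p_j-p_j\|$ satisfies $E\mathcal E\lesssim s\zeta$.

The feasible set is a product of simplices cut by at most $K$ half-spaces, so a vertex has at most $K$ fractional vectors $z_j$. Therefore
$$E(V_G\mid X,S_\Gamma)-\alpha_GR_G\le\tau s+K+\mathcal E.$$
Since $1/s\le\rho$, the right side has expectation $\lesssim\tau s$. Also $R_G$ is either zero or at least $s\sqrt\tau$. Both statements in (i) follow.

**Concentration of the Lagrangian.** Let $\Lambda=\{\lambda\ge0:\sum_G\lambda_G\le1/\tau\}$. The function $\varphi_\lambda(q)$ vanishes unless $q_k>\tau$ for some $k\ge1$. For $\lambda,\lambda'\in\Lambda$, it follows that
$$\varphi_\lambda(q)\le2\tau^{-2}(1-q_0),\qquad|\varphi_\lambda(q)-\varphi_{\lambda'}(q)|\le\tau^{-1}\|\lambda-\lambda'\|_\infty(1-q_0),\tag{6}$$
$$|\varphi_\lambda(q)-\varphi_\lambda(q')|\le2\tau^{-2}\|q-q'\|\,(\|q-e_0\|+\|q-q'\|).\tag{7}$$

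Any two rows of the $r$-step transition matrix are within total variation distance $2^{-\lfloor r/t\rfloor}$. Thus the probabilities $P(\theta_j\ne0)$ differ from their stationary value by at most $2t$ in total. If $M_b$ is the number of signals in block $b$, then
$$EM_b\le\frac{2(s+2t)}n+2t\lesssim\frac sn,\qquad EM_b^2\le(EM_b)^2+(1+4t)EM_b\lesssim\frac{s^2}{n^2}.$$

Let $Y_b$ be the sum of $\varphi_\lambda(p_j)$ over block $b$. By (6), $0\le Y_b\le2\tau^{-2}E(M_b\mid X,S_\Gamma)$. By the Markov property, $Y_b$ depends only on the observations in the block and the adjacent states in $S_\Gamma$.

We use the covariance inequality of Ibragimov (1962). It states that $|\mathrm{Cov}(Y,Y')|\le2(\phi\,EY^2\,EY'^2)^{1/2}$ when conditioning on an event of the first $\sigma$-field changes probabilities in the second by at most $\phi$. For blocks $b<b'$ we may take $\phi=2^{-(b'-b-1)}$. Hence
$$\mathrm{Var}\Big(\sum_bY_b\Big)\lesssim\tau^{-4}s^2/n.$$

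Cover $\Lambda$ by $O(\zeta^{-K})$ points at mesh $\zeta/\tau$. Apply the variance bound at these points and (6) between them. Then use (5) and (7) to replace $p_j$ by $\hat p_j$. We obtain
$$E\sup_{\lambda\in\Lambda}\Big|\sum_j\varphi_\lambda(\hat p_j)-E\sum_j\varphi_\lambda(p_j)\Big|\lesssim\tau^{-2}s\,(\zeta+\zeta^{-K/2}\rho^{1/8})\lesssim s\sqrt\tau.\tag{8}$$

**Power.** By linear programming duality, the value of the program is
$$\hat v=\min_{\lambda\ge0}\Big\{\tau s\sum_G\lambda_G+\sum_j\varphi_\lambda(\hat p_j)\Big\}.$$
Outside $\Lambda$, the expression in braces is at least $s\ge\mathrm{ETP}^*$. Inside $\Lambda$, Proposition 1 and (8) apply. Thus $E\hat v\ge\mathrm{ETP}^*-Cs\sqrt\tau$. Accounting for Step 4 of the algorithm,
$$\mathrm{ETP}(\hat\delta)\ge E\hat v-K-Ks\sqrt\tau-E\mathcal E,$$
which proves (ii). ∎

### S.4 Proof of Theorem 2

In this proof $C$ depends only on $f$. We will choose a small $\gamma\in(0,1/5]$ and then a large $A\ge2$. All $o(1)$ terms are for fixed $\gamma$ and $A$, uniformly in $s$ and the rule.

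For $k\in\{1,2\}$, put
$$\iota(k,x)=\log\frac{2f_k(x)}{f_1(x)+f_2(x)},\qquad\text{so that}\qquad\sum_{k=1}^2e^{\iota(k,x)}=2.$$
For a uniform class in $\{1,2\}$ and its observation, $\iota\le\log2$ and $Ee^{-\iota}\le1$. Hence $\iota$ has all moments. Its mean $I_0$ is their mutual information, and $0<I_0<\log2$ because $f_1\ne f_2$ and $\beta<1$.

**Step 1: a random family of chains.** Let $n$ be the largest integer with $5n2^n\le cs/\log^2m$. Then $n\asymp\log m$, $n\le\log_2m$, and $s\le C_1n^32^n$ with $C_1=C_1(c,\nu)$. Let $T$ be the power of two in $(\gamma n/2,\gamma n]$, and set
$$a=\lfloor nI_0/\log2\rfloor,\qquad b=n-a,\qquad L=Tn.$$
Both $a$ and $b$ are of order $n$. Let $F=(F_1,\dots,F_T)$ consist of tables
$$F_i:\{1,2\}^b\times\{1,2\}^a\to\{1,2\}^b,$$
all of whose entries are independent and uniform.

Given $F$, a *segment* is generated from independent uniform words $w_0\in\{1,2\}^b$ and $u_1,\dots,u_T\in\{1,2\}^a$ by setting $w_i=F_i(w_{i-1},u_i)$. Its labels are, in order:

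- a fixed *marker* in $\{0,1\}^r$, where $r=\lceil n^{3/2}\rceil$, chosen in Step 3;
- $\lceil\sqrt n\rceil$ copies of $w_0$;
- the *body* $u_1w_1u_2w_2\cdots u_Tw_T$, of length $L$;
- $\lceil\sqrt n\rceil$ copies of $w_T$.

The segment has length $L'=L(1+o(1))$. Between segments, the chain waits in a single state with label 0, which it leaves with probability $1/D$, where $D=\lceil AmL'/s\rceil$. All segments use the same $F$ and fresh words. We discard unreachable states and start the chain in its stationary law. It is irreducible and aperiodic.

While emitting $u_i$, the state records $i$, $w_{i-1}$ and the current prefix of $u_i$. This uses at most $4T2^n$ transitions. Elsewhere in the segment it records only a position and at most one word of length $b$, which uses $O(n^22^b)=o(2^n)$ transitions. The size is therefore at most $5n2^n\le cs/\log^2m$.

From any state, the chain is in the waiting state after $L'$ steps with probability at least $1-L'/D\ge1/2$. Its mixing time is thus at most $L'\le\log^2m$. The expected number of signals is at most $mL'/D\le s$. So every $F$ gives a chain in the required class.

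Put $\bar M=m/(D+L')$. Then
$$\frac s{3A}\le\bar ML\le\frac sA,\qquad\bar M\to\infty.\tag{9}$$
The segment locations are independent of $F$ and of the words. The number $M$ of segments meeting $\{1,\dots,m\}$ has mean $\bar M(1+o(1))$ and is stochastically at most $1+\mathrm{Binomial}(m,1/D)$. Hence $EM^{3/2}\le C\bar M^{3/2}$.

**Step 2: one body can be decoded but reveals little about $F$.** Let $\vartheta$ and $Y$ be the labels and observations of one body. Write $u=(u_1,\dots,u_T)$ and $\omega=(w_0,w_T)$. Let $\hat u$ maximize the posterior of $u$ given $(F,\omega,Y)$. We claim that, with $F$ random,
$$P(\hat u\ne u)\le C\gamma^2+o(1),\qquad I(F;\omega,Y)\le Cn.\tag{10}$$

Each table is used once, so the labels in $\vartheta$ are marginally independent and uniform. The variables $\iota(\vartheta_j,Y_j)$ are therefore i.i.d. Define
$$\xi_i=a\log2-\sum_{j\text{ in }u_iw_i}\iota(\vartheta_j,Y_j),\qquad\sigma_i=b\log2-\sum_{j\text{ in }w_i}\iota(\vartheta_j,Y_j).$$
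Then $E\xi_i\le0$ and $E\sigma_i=4h$, where $h=b(\log2-I_0)/4\asymp n$.

For $0\le l\le\log_2T$, let $\mathcal I_l$ be the partition of $\{1,\dots,T\}$ into $2^l$ equal intervals, and let $h_l=h/\{4(l+1)^2\}$. Put
$$\Xi=\sum_i(3h-\sigma_i)_++\sum_l\sum_{O\in\mathcal I_l}\Big(\Big|\sum_{i\in O}(\xi_i-E\xi_i)\Big|-h_l\Big)_+.$$
A centered sum at level $l$ has fourth moment at most $C(L2^{-l})^2$, and $E(\sigma_i-4h)^4\le Cn^2$. Markov's inequality and the bound $(|x|-y)_+\le x^4/y^3$ give
$$P(\Xi>0)\le CL^2/h^4\le C\gamma^2,\qquad E\Xi\le CL^2/h^3\le Cn.\tag{11}$$
Every interval is a disjoint union of dyadic intervals, at most two from each level, and $2\sum_lh_l\le h$. Thus any $q$ disjoint intervals $[i_1,i_2]$ satisfy
$$\sum_{[i_1,i_2]}\Big(\sum_{i=i_1}^{i_2}\xi_i-\sigma_{i_2}\Big)\le\Xi-2qh.\tag{12}$$

The reciprocal of the posterior probability of the true $u$ is
$$Z=\sum_{u':\,w'_T=w_T}\exp\Big[\sum_j\{\iota(\vartheta'_j,Y_j)-\iota(\vartheta_j,Y_j)\}\Big],$$
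where primes denote the body generated by $u'$ from $w_0$. Call step $i$ *free* if $(w'_{i-1},u'_i)\ne(w_{i-1},u_i)$. At all other steps the two bodies agree. At the end $i_2$ of a maximal run of free steps, we have $w'_{i_2}=w_{i_2}$.

Condition on $(w_0,\vartheta,Y)$. The table entries used at free steps remain independent and uniform, so each takes a prescribed value with probability $2^{-b}$. Within a run, each label other than the last $b$ can be summed out using $\sum_ke^{\iota(k,x)}=2$. A run $[i_1,i_2]$ therefore contributes a factor of at most
$$\exp\Big(\sum_{i=i_1}^{i_2}\xi_i-\sigma_{i_2}\Big).$$
There are at most $T^{2q}$ choices of $q$ runs. By (12), for large $m$,
$$E(Z-1\mid w_0,\vartheta,Y)\le e^{\Xi}\sum_{q\ge1}(T^2e^{-2h})^q\le e^{\Xi-h}.$$
A decoding error requires $Z\ge2$, which has probability at most $P(\Xi>0)+e^{-h}$. This proves the first part of (10).

By Jensen's inequality and (11),
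$$H(u\mid F,\omega,Y)=E\log Z\le\log2+E\Xi\le Cn.$$
Since $H(\omega)\le2b\log2$, we get $H(\vartheta\mid F,Y)\le Cn$. Also $H(\vartheta\mid F)\ge Ta\log2\ge LI_0-T\log2$. As $Y$ depends on $F$ only through $\vartheta$,
$$I(F;Y)=LI_0-H(\vartheta\mid F)+H(\vartheta\mid F,Y)\le Cn.$$
Adding $H(\omega)$ proves the second part of (10).

**Step 3: the oracle is nearly perfect.** We first choose the marker. Replace every nonzero label by 1, and consider a window of length $r$ that does not coincide with a marker. Its pattern has one of two forms, with parts possibly empty: a proper suffix of the marker followed by ones, or ones followed by zeros and then a proper prefix of the marker. There are $O(r^2)$ possibilities.

For a uniformly random marker, the Hamming distance from the marker to each such pattern is $\mathrm{Binomial}(r,1/2)$. Indeed, each marker bit is compared with a constant or with the bit at a fixed nonzero shift, so the map from the marker to the disagreement indicators is a triangular bijection. By Hoeffding's inequality, some marker has distance at least $r/4$ from all these patterns. Fix that marker.

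By linear independence, there are bounded functions $\psi_k$ with $\int\psi_kf_{k'}=1\{k=k'\}$ for $k,k'\in\{0,1,2\}$. Using $\psi_0$, estimate without bias the distance of each window from the marker, and declare a marker when the estimate is below $r/8$. Since $r/\log m\to\infty$, Hoeffding's inequality shows that all these decisions are correct with probability at least $1-m^{-2}$.

For each complete segment, estimate $\omega$ by averaging $\psi_1$ over the repetitions. The error probability is $o(1)$. Then compute $\hat u$ using $F$, and output the resulting labels. Assign class 0 elsewhere, resolving any overlaps arbitrarily.

Let $\mathrm{Err}(F)$ be the expected number of wrong labels of this rule given $F$. At most two segments are incomplete, so (9) and (10) give
$$E\,\mathrm{Err}(F)\le(C\gamma^2+o(1))\bar ML.$$
Call $F$ *good* if $\mathrm{Err}(F)\le\gamma\bar ML$. For large $m$, this has probability at least $1-C\gamma$.

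For every $F$, the words $u_i$ contribute an expected $\bar MTa/2\ge\bar ML/C$ features to each of classes 1 and 2. For good $F$, a group containing either class thus has
$$EV_G\le\gamma\bar ML,\qquad ER_G\ge(1/C-\gamma)\bar ML.$$
Other groups receive no features. The rule is therefore feasible when $\gamma$ is small enough, and
$$\mathrm{ETP}^*_F\ge(1-\gamma)\bar ML\quad\text{for good }F.\tag{13}$$

**Step 4: the other segments say little about a given body.** Give the rule $\delta$ the segment locations and the complete observations of all $M$ segments. Condition on the locations and fix one segment. Let $U$ consist of all observations outside it and the rule's randomization. The segments are independent given $F$, and the repetitions depend only on $\omega$. Thus (10) gives
$$I(F;U)\le CMn.\tag{14}$$

Call a table *balanced* if no value occurs more than $(1+1/T)2^a$ times. By Chernoff's bound, all tables are balanced except with probability at most $T2^b\exp\{-2^a/(3T^2)\}=o(1)$. If $F_1,\dots,F_{i-1}$ are balanced, induction gives
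$$P\{(w_{i-1},u_i)=v\mid F_{<i}\}\le(1+1/T)^{i-1}2^{-n}\le e2^{-n}\quad\text{for all }v.\tag{15}$$

Let $d_i(v)\in[0,b\log2]$ be the Kullback–Leibler divergence from uniform of the law of $F_i(v)$ given $(F_{<i},U)$. Subadditivity of entropy gives
$$E\sum_vd_i(v)\le I(F_i;U\mid F_{<i}).$$
The words $w_0,u_1,\dots,u_T$ of the fixed segment are independent of $(F,U)$. The body labels preceding $w_i$ are functions of $(F_{<i},w_0,u_{\le i})$. The chain rule and (15) now yield
$$\begin{aligned}L\log2-H(\vartheta\mid U,w_0)&\le\sum_i\{b\log2-H(w_i\mid U,F_{<i},w_0,u_{\le i})\}\\&=\sum_iE\sum_vP\{(w_{i-1},u_i)=v\mid F_{<i}\}\,d_i(v)\\&\le e2^{-n}I(F;U)+o(L).\end{aligned}$$

Let $U'$ consist of $U$, $\omega$ and the segment's observations outside its body. Revealing $w_T$ lowers the entropy by at most $b\log2=o(L)$, and those observations then reveal nothing further. By (14),
$$\mathcal K:=L\log2-H(\vartheta\mid U')\le CMn2^{-n}+o(L).\tag{16}$$

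**Step 5: the power of an arbitrary rule.** Consider the reference law under which $U'$ has its true law, $\vartheta$ is uniform and independent of $U'$, and $Y$ is generated from $\vartheta$ as before. The divergence of the true law of $(U',\vartheta,Y)$ from this law is $\mathcal K$.

Let $\Upsilon$ be the number of body labels that $\delta$ gets right. Under the reference law, the labels are independent given $(U',Y)$. Label $j$ is then guessed correctly with probability at most $\max(f_1,f_2)(Y_j)/(f_1+f_2)(Y_j)$. These bounds are i.i.d. with mean $\beta$, so for $\lambda>0$,
$$\log E_{\rm ref}\,e^{\lambda\Upsilon}\le L\log\{1+\beta(e^\lambda-1)\}\le\lambda\beta L+\lambda^2L/8.$$
The entropy inequality $\lambda E\Upsilon\le\mathcal K+\log E_{\rm ref}\,e^{\lambda\Upsilon}$, optimized in $\lambda$, gives
$$E\Upsilon\le\beta L+\sqrt{L\mathcal K/2}.$$

Sum over the segments and average over their locations, using (16) and the moment bounds on $M$. Signals outside the bodies contribute $o(\bar ML)$. Moreover, by (9),
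$$\frac{\bar Mn2^{-n}}L\le\frac{sn2^{-n}}{AL^2}\le\frac{4C_1}{A\gamma^2}.$$
Averaging over $F$, we conclude that
$$E\,\mathrm{ETP}_F(\delta)\le\Big(\beta+\frac{C\sqrt{C_1}}{\gamma\sqrt A}+o(1)\Big)\bar ML.$$
Good tables have probability at least $1-C\gamma$. By (13), some good $F$ therefore satisfies
$$\frac{\mathrm{ETP}_F(\delta)}{\mathrm{ETP}^*_F}\le\frac{\beta+C\sqrt{C_1}/(\gamma\sqrt A)+o(1)}{(1-C\gamma)(1-\gamma)}.$$
Choose $\gamma$ small, then $A$ large, and then $m_0$ large, so that the right side is at most $\beta+\eta$. By (9) and (13), we may take $c'=(1-\gamma)/(3A)$. ∎

### S.5 Proof of Theorem 3

Statement (ii) implies (iii). If (i) fails, then $N_m\ge cs_m/\log^2m$ along a subsequence for some $c>0$. For any fixed $\mu$, the class densities are linearly independent and $\beta<1$. Theorem 2 with $\eta=(1-\beta)/2$ then contradicts (iii).

Now assume (i). Take a $1/m$-net of $\mathcal M$, consisting of $O(m)$ points of $\mathcal M$. Let $\mathcal D$ contain the normal tuples with all means in this net, and let $\mathcal D_j=\mathcal D$. Assumption 1 holds uniformly by compactness. Put
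$$\rho=C_2\max(N_m\log^2m,\ t_m)/s_m\to0.$$
For a large constant $C_2$, Assumptions 2(a), 2(c) and 3 hold. Indeed, $\ell$ and $\log|\mathcal D|$ are $O(\log m)$, and the nearest tuple has errors $O(m^{-2})$ in Kullback–Leibler divergence and $O(m^{-1})$ in $L^1$ per signal.

It remains to check Assumption 2(b). Let $g,g'$ have mean parameters $\mu,\mu'$, and put $\Delta=\|\pi\cdot g-\pi'\cdot g'\|_1$. Let $a_i$ and $a_i'$ be the probabilities, under $\pi$ and $\pi'$, that study $i$ is non-null. Write $\phi_x$ for the $\mathcal N(x,1)$ density. The $i$th marginals of the two mixtures differ by
$$(a_i-a_i')(\phi_{\mu_i'}-\phi_0)+a_i(\mu_i-\mu_i')\,\frac{\phi_{\mu_i}-\phi_{\mu_i'}}{\mu_i-\mu_i'},$$
where the quotient is read as a derivative when $\mu_i=\mu_i'$.

The two functions in this expression are linearly independent and depend continuously in $L^1$ on $(\mu_i,\mu_i')\in\mathcal M^2$. Compactness gives $a_i|\mu_i-\mu_i'|\le C\Delta$, with $C$ depending on $J$ and $\mathcal M$. Hence
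$$\sum_k\pi_k\|g_k-g_k'\|_1\le\sum_ia_i|\mu_i-\mu_i'|\le C\Delta.$$
It follows that $\|(\pi-\pi')\cdot g'\|_1\le C\Delta$. Linear independence of the $g_k'$ and compactness then give $\|\pi-\pi'\|_1\le C\Delta$. Together, these bounds prove Assumption 2(b) for a fixed $\kappa$. Theorem 1 now gives (ii). ∎

## References

Abraham, K., Castillo, I., and Gassiat, E. (2022). Multiple testing in nonparametric hidden Markov models: An empirical Bayes approach. *Journal of Machine Learning Research*, 23.

Han, Y., Jiang, T., and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory of Probability and Its Applications*, 7, 349–382.

Li, W., Xiang, D., Chen, G., and Qiu, P. (2024). Signal classification in large-scale multi-sequence integrative analysis under the HMM dependence. *Technometrics*, 66.

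Lyu, P., Zhang, X., and Cao, H. (2024). Testing composite null hypotheses with high-dimensional dependent data: A computationally scalable FDR-controlling procedure. arXiv:2404.05808.

Marandon, A., Rebafka, T., Roquain, E., and Sokolovska, N. (2022). False membership rate control in mixture models. arXiv:2203.02597.

Méasson, C., Montanari, A., and Urbanke, R. (2008). Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding. *IEEE Transactions on Information Theory*, 54, 5277–5307.

Ordentlich, E. (2020). Denoising as well as the best of any two denoisers. arXiv:2007.05905.

Sharan, V., Kakade, S., Liang, P., and Valiant, G. (2017). Learning overcomplete HMMs. arXiv:1711.02309.

Sharan, V., Kakade, S., Liang, P., and Valiant, G. (2018). Prediction with a short memory. *Proceedings of the 50th ACM Symposium on Theory of Computing*.

Sun, W., and Cai, T. T. (2009). Large-scale multiple testing under dependence. *Journal of the Royal Statistical Society: Series B*, 71, 393–424.

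Viterbi, A. J. (1967). Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Transactions on Information Theory*, 13, 260–269.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. (2005). Universal discrete denoising: Known channel. *IEEE Transactions on Information Theory*, 51, 5–28.

Xiang, D., Zhao, S. D., and Cai, T. T. (2019). Signal classification for the integrative analysis of multiple sequences of large-scale multiple tests. *Journal of the Royal Statistical Society: Series B*, 81, 707–734.

Zhao, Z., and Sun, W. (2023). False discovery rate control for structured multiple testing: Asymmetric rules and conformal q-values. arXiv:2311.15322.
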